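# NEAR-OPTIMAL HARDNESS OF APPROXIMATING THE ENTROPY OF SWITCHED LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondel and Nesterov showed that the joint spectral radius $\rho$ of two $n\times n$ matrices, the fastest rate at which their products stretch lengths, can be approximated to any fixed accuracy in polynomial time. We study the corresponding rate for volumes. Its binary logarithm $h$ is the worst-case topological entropy of the switched system, and $\rho=2$ implies $1\le h\le n$. We prove that it is hard to improve substantially on these trivial bounds. For every $\epsilon\in(0,1/2)$, it is PSPACE-complete to distinguish

$$h\le n^{\epsilon}\qquad\text{from}\qquad h\ge n^{1-\epsilon}$$

for pairs with $\rho=2$ and entries in $\{0,2\}$. For invertible pairs with condition numbers bounded in terms of $\epsilon$, it is NP-hard to distinguish $h\le n^\epsilon$ from $h\ge(1-\epsilon)n$.

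We also construct pairs with $h\ge n^{1-\epsilon}$ in which every product of length less than $2^{n^c}$, where $c=c(\epsilon)>0$, has at most $n^\epsilon$ nonzero eigenvalues. On the positive side, for a fixed number of matrices, $h/n$ can be approximated to any fixed additive error in polynomial time if a backward error $1/n$ is allowed.

## 1. Introduction

The trajectories of the switched linear system

$$x_{k+1}=A_{\sigma_k}x_k,\qquad A_{\sigma_k}\in\mathcal A,\quad x_0\in R^n, \tag{1.1}$$

grow, in the worst case, at the rate given by the *joint spectral radius* $\rho(\mathcal A)$. This number is NP-hard to approximate when the accuracy is part of the input [15]. For a fixed number of matrices and a fixed accuracy, however, the Kronecker and semidefinite liftings of Blondel and Nesterov [4] approximate it in polynomial time; see also [14].

Other questions about (1.1) concern volumes. The growth rate of $j$-dimensional volumes is the joint spectral radius $\rho_j(\mathcal A)$ of the $j$th exterior powers. The condition $\rho_j<1$ expresses contraction of these volumes (compare [13]). Berger and Jungers [3] showed that

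$$h(\mathcal A)=\max_{0\le j\le n}\log_2\rho_j(\mathcal A)$$

is the worst-case topological entropy of (1.1), and also the least data rate at which its state can be observed when the switching signal is known. We call $h$ the *entropy*. It satisfies

$$\log_2^+\rho(\mathcal A)\le h(\mathcal A)\le n\log_2^+\rho(\mathcal A). \tag{1.2}$$

The exterior powers have exponential dimension, so the method of [4] takes exponential time on them. They are, however, restrictions of Kronecker powers, and Blondel and Nesterov suggest that the simple spectral structure of such powers may lead to faster algorithms. For a single matrix, $h$ is indeed read off from the eigenvalues. One may therefore ask whether their approximation theorem extends from lengths to volumes.

As in [4], say that $\xi$ approximates $h$ with *relative quality* $\mu$ if $\mu\xi\le h\le\xi$. For pairs with $\rho\ge2$, liftings give any fixed multiple of $1/n$ as the quality, in polynomial time. We prove that this is nearly the best possible.

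- Achieving quality $n^{-1+\epsilon}$ is PSPACE-hard (Theorem 2).
- For well-conditioned invertible pairs it is NP-hard, and so is estimating $h/n$ within any fixed additive error below $1/2$. Under the exponential time hypothesis, even quality $(\log n)^c/n$ is impossible in polynomial time, for some constant $c$ (Corollary 2).
- Without any complexity assumption, the eigenvalues of all products up to a stretched-exponential length can miss almost all of the entropy (Corollary 1). For the joint spectral radius, products of polynomial length always give any fixed accuracy [6].

The closest earlier hardness result is [15], where the required accuracy increases with the dimension. We know of none that excludes a fixed accuracy for $h$. Our reductions use several classical ideas: running many automata on one word [10], checking a computation by fingerprints [11], permutation branching programs [2], and amplifying a gap by pseudorandom sampling [16]. The main new step is Lemma 5. It shows, using the norm equations of [9], that a few errors in an exponentially long computation destroy all but a few dimensions.

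**Contents.** Section 2 gives the upper bounds that follow from [4]. Section 3 expresses the entropy of certain sparse matrices in terms of automata. Sections 4 and 5 contain the hardness results for general and for invertible matrices. Section 6 treats approximation with a backward error, and Section 7 discusses the results.

**Notation.** Logarithms are binary, and $\log^+t=\max(\log t,0)$. We write $\|M\|$ for the Euclidean operator norm and $s_1(M)\ge\dots\ge s_n(M)$ for the singular values. The matrix of $j\times j$ minors of $M$ is $\wedge^jM$, and $\wedge^0M=1$. A pair is written $\{A_0,A_1\}$. For a word $w=w_1\dots w_k$ we put $A_w=A_{w_k}\cdots A_{w_1}$. A matrix is *monomial* if it has exactly one nonzero entry in each row and each column. Throughout, $0<\epsilon<1/2$.

## 2. Definition and main properties

For a bounded set $\mathcal A$ of matrices, let $\mathcal A^k$ be the set of its products of length $k$, and define

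$$\rho_j(\mathcal A)=\lim_{k\to\infty}\ \sup_{M\in\mathcal A^k}\|\wedge^jM\|^{1/k}.$$

Thus $\rho_0=1$ and $\rho_1=\rho$. Since $\|\wedge^jM\|=s_1(M)\cdots s_j(M)$, the function

$$v(M)=\sum_{i=1}^n\log^+s_i(M)=\max_j\ \log\|\wedge^jM\|$$

is subadditive on products. Therefore

$$h(\mathcal A)=\lim_{k\to\infty}\frac1k\sup_{M\in\mathcal A^k}v(M)=\inf_{k\ge1}\frac1k\sup_{M\in\mathcal A^k}v(M). \tag{2.1}$$

**Lemma 1.** *Let $h_j=\max_{0\le i\le j}\log\rho_i$. For $1\le j\le n$ we have $h_j\le h\le\frac nj\,h_j$.*

*Proof.* The singular values are ordered, so $\log\rho_i\le\frac ij\log\rho_j\le\frac nj h_j$ for $i>j$. □

The case $j=1$ is (1.2).

**Theorem 1.** *Let $\mathcal A$ be a pair of rational $n\times n$ matrices.*

*(a) If $\rho(\mathcal A)\ge2$ and $1\le j\le n$, then $h$ can be approximated with relative quality $j/(2n)$ in time polynomial in $n^j$ and the input size.*

*(b) For any integer $l\ge1$, $h$ can be computed with additive error $2/l$ in space polynomial in $l$ and the input size.*

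*Proof.* Put $M_0=\wedge^iA_0$ and $M_1=\wedge^iA_1$, and consider the operator on symmetric matrices

$$B(X)=M_0^{\otimes l}X(M_0^{\otimes l})^T+M_1^{\otimes l}X(M_1^{\otimes l})^T .$$

Inequality (6.3) of [4] states that

$$\frac{\log\rho(B)-1}{2l}\le\log\rho_i\le\frac{\log\rho(B)}{2l}. \tag{2.2}$$

For a $D\times D$ matrix $B$, let $\tau(B)=\max_{1\le k\le D}|\operatorname{tr}B^k|^{1/k}$. Clearly $\tau(B)\le D\rho(B)$, and Newton's identities give $\rho(B)\le2\tau(B)$ [6, Lemma 10]. Hence $\frac1L\log\tau(B^L)$ is within $\log(2D)/L$ of $\log\rho(B)$, unless both are $-\infty$.

For (a), take $l=1$ and $i\le j$, so that $D\le n^{2j}$. In the stated time we obtain $\xi$ with $h_j\le\xi\le h_j+1\le2h_j$. By Lemma 1, $n\xi/j$ has the required quality.

For (b), we have $D\le2^{2nl}$, and we take $L=2nl+1$. Clearing denominators changes $\log\rho_i$ by a known amount, so we may assume that $B$ is an integer matrix. Each of its entries is computable in polynomial time. Iterated products of integer matrices are computable by uniform circuits of polylogarithmic depth, hence in space polylogarithmic in the length of their input [5]. Here that length is exponential. So the binary lengths of all the numbers $\operatorname{tr}B^{kL}$, $k\le D$, are computable in polynomial space. They determine $\log\rho(B)$ within $2$, and (2.2) completes the proof. □

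## 3. Matrices of automata

An *automaton* is a set $V$ of $n$ states, with two partial maps $f_0,f_1$ from $V$ to $V$ and a positive weight $\gamma(x)$ for each state. Its matrices are defined by

$$A_ie_x=\gamma(x)\,e_{f_i(x)},$$

with $A_ie_x=0$ if $f_i(x)$ is undefined. Let $f_w$ be the composition of the maps along a word $w$. A set of states *survives* $w$ if $f_w$ is defined and injective on it. It survives an infinite word if it survives every prefix.

**Lemma 2.** *(a) If all weights equal $2$, then $h$ is the largest size of a set that survives some infinite word. Moreover, $\rho_j=2^j$ for $j\le h$, and $\rho_j=0$ for $j>h$.*

*(b) If $f_0$ and $f_1$ are permutations, then the singular values of $A_w$ are the products of the weights along the $n$ paths labelled $w$.*

*Proof.* In case (a), the column of $\wedge^jA_w$ indexed by a set $X$ has the single nonzero entry $\pm2^{j|w|}$ if $X$ survives $w$. Otherwise it is zero. Hence $\rho_j=2^j$ if sets of size $j$ survive arbitrarily long words, and $\rho_j=0$ otherwise. König's lemma gives the statement about infinite words. In case (b), $A_w$ is monomial. □

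In both constructions below all weights are at most $2$, so $\rho\le2$. We always add one *isolated state* of weight $2$, fixed by both maps. Then $\rho=2$.

## 4. Hardness for general matrices

The switching word will spell out a computation, and the states will check it by fingerprints. The difficulty is that a false computation needs an error only once in exponentially many steps, and it can repeat the same error. A fixed fingerprint that misses this error once would miss it forever. We therefore let the computation move the points at which fingerprints are evaluated.

A *block system* consists of an integer $\ell$, a set of *blocks*, and a *checker*. A block is a triple $(j,c,c')$ with *level* $j\in\{1,\dots,\ell\}$ and $c,c'\in\{0,1\}^\ell$. We identify it with the word

$$0^{j-1}\,1\,0^{\ell-j}\;c_1c_1'\dots c_\ell c_\ell'$$

of length $3\ell$. The checker is an automaton with $G\ge3\ell$ states, arranged in $3\ell$ layers. Each letter advances the layer by one modulo $3\ell$. Layer $0$ has one state, from which a word of length $3\ell$ can be read if and only if it is a block of the system. After the first $\ell$ letters, the state records the level.

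In a sequence of blocks, there is a *break* between two consecutive blocks if the string $c'$ of the first differs from the string $c$ of the second. A *chain* is a nonempty sequence without breaks. A finite chain is *peaked* if its largest level occurs exactly once.

**Lemma 3.** *Fix a language in PSPACE. From an input one can construct in polynomial time a block system with the following properties. If the input is in the language, there is an infinite chain. Otherwise every finite chain is peaked.*

*Proof.* Take a deterministic machine for the language, whose configurations on this input are coded by $s$ bits, with $s$ polynomial in the input length. Let each halting configuration be its own successor. A string of length $\ell=2s$ codes a counter $0\le u<2^s$ and a configuration. There are two kinds of blocks.

- A *step* increases the counter from $u$ to $u+1<2^s$ and replaces the configuration by its successor. Its level is one plus the exponent of $2$ in $u+1$.
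- A *restart* leads from an accepting configuration, with any counter, to the initial configuration with counter $0$. Its level is $s+1$.

Since $c$ and $c'$ are interleaved, the checker need only remember its position, the level, and a bounded amount of local information.

If the machine accepts, it does so in fewer than $2^s$ steps, and repeating its run gives an infinite chain. If it rejects, a chain contains at most one restart, because after a restart it follows the true run. A chain with one restart is peaked. A chain with none is also peaked, since between two integers with the same exponent of $2$ there is one with a larger exponent. □

We now build an automaton from a block system. Fix an integer $d\ge2$ and put

$$b=2d^2,\qquad D=(b\ell)^b .$$

Let $p$ be the least prime greater than $GdD^d$. Let $\mathbb F$ be the field with $p^b$ elements, and let $\nu:\mathbb F\to\mathbb F_p$ be the norm. A *register* is a vector $x\in\mathbb F^d$. Level $j$ acts on registers by the permutation

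$$\pi_j(x)=(x_1,\ x_2+x_1^j,\ \dots,\ x_d+x_{d-1}^j). \tag{4.1}$$

With $x_0=0$, the *probes* of $x$ are the elements

$$\nu(x_r+x_i),\qquad0\le i<r\le d .$$

There are at most $d^2$ of them. Regard $c\in\{0,1\}^\ell$ as the polynomial $\sum_k c_kz^{k-1}$ over $\mathbb F_p$, and let $\operatorname{sig}(c,x)$ be the list of its values at the probes of $x$.

A state in layer $0$ is a pair $(x,a)$, where $x$ is a register and $a$ is a list with one element of $\mathbb F_p$ per probe. On reading a block $(j,c,c')$, the automaton makes the transition

$$(x,a)\ \longmapsto\ \big(\pi_j(x),\ \operatorname{sig}(c',\pi_j(x))\big)\qquad\text{if }a=\operatorname{sig}(c,x). \tag{4.2}$$

The transition is undefined if this equality fails or the word is not a block. To carry out (4.2) letter by letter, it suffices to store the state of the checker, the register $x$, and two lists of partial sums. One list accumulates $a-\operatorname{sig}(c,x)$, and the other accumulates the new signature.

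Give all states weight $2$ and add the isolated state. The number $n$ of states is at most $Gp^{bd+b}+1$, so

$$p^{bd}\le n\le p^{b(d+2)}. \tag{4.3}$$

For fixed $d$ the construction takes polynomial time.

If an infinite chain begins with the string $c$, then the set of all states $(x,\operatorname{sig}(c,x))$ survives it. In that case Lemma 2 and (4.3) give

$$h\ge p^{bd}\ge n^{1-2/d}. \tag{4.4}$$

For the opposite bound we use a theorem of Kollár, Rónyai and Szabó.

**Lemma 4** ([9]). *Let $a_1,\dots,a_b\in\mathbb F$ be distinct, and let $z_1,\dots,z_b\in\mathbb F_p$. The system $\nu(y+a_k)=z_k$, $1\le k\le b$, has at most $b!$ solutions $y\in\mathbb F$.* □

Call an infinite word *broken* if it has the following property. Whenever deleting fewer than $3\ell$ initial letters leaves a sequence of blocks, that sequence has infinitely many breaks, and the chains between consecutive breaks are peaked.

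**Lemma 5.** *A set that survives a broken word has at most $n^{2/d}$ states.*

*Proof.* Consider the members of the set that start in one given layer, and suppose that there are some. They reach layer $0$ together, and the rest of the word must be a sequence of blocks. Take its first $K=b^2$ breaks. By (4.2), a state at the first break is determined by its register $y$. So it suffices to count the possible $y$.

Let $x^{(k)}$ be the register at the $k$th break, so that $x^{(1)}=y$. The two strings that meet at this break differ by a nonzero polynomial. Let $Z_k\subset\mathbb F_p$ be its set of roots, so that $|Z_k|<\ell$. By (4.2),

$$\text{every probe of }x^{(k)}\text{ lies in }Z_k,\qquad1\le k\le K. \tag{4.5}$$

By (4.1) and induction, after any block the $r$th coordinate of the register equals $y_r$ plus a function of $y_1,\dots,y_{r-1}$. Write

$$x_r^{(k)}=y_r+\Delta_r^{(k)}(y_1,\dots,y_{r-1}).$$

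For $1\le i<d$, call the prefix $(y_1,\dots,y_i)$ *separating* if the $K$ elements $\Delta_{i+1}^{(k)}$ are distinct.

*Most prefixes are separating.* Fix $y_1,\dots,y_{i-1}$ and $k<k'$. Then

$$\Delta_{i+1}^{(k')}-\Delta_{i+1}^{(k)}=\sum_t(y_i+\delta_t)^{j_t},$$

where $t$ runs over the blocks between the two breaks, $j_t$ is the level, and $\delta_t$ does not depend on $y_i$. The coefficient of the highest power of $y_i$ is the number of these blocks that have the largest level. They form $k'-k$ peaked chains, so this number lies between $1$ and $K$. Since $K<p$, the polynomial is nonzero. It has at most $\ell$ roots. Summing over $k,k'$, at most $\ell K^2\le D$ values of $y_i$ give a prefix that is not separating.

*A separating prefix has few extensions.* Let $(y_1,\dots,y_i)$ be separating, let $r>i$, and fix $y_1,\dots,y_{r-1}$. We claim that (4.5) leaves at most $D$ values for $y_r$.

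If $r=i+1$, the probes $\nu(x_r^{(k)})$ have the form $\nu(y_r+a_k)$ with $K$ distinct fixed shifts $a_k$. If $r>i+1$, the probes $\nu(x_r^{(k)})$ and $\nu(x_r^{(k)}+x_{i+1}^{(k)})$ have this form with the respective shifts

$$\Delta_r^{(k)}\qquad\text{and}\qquad\Delta_r^{(k)}+x_{i+1}^{(k)} .$$

Their differences take $K=b^2$ distinct values, so one of the two sequences takes at least $b$ distinct values. In either case (4.5) gives $b$ conditions $\nu(y_r+a_k)\in Z_k$ with distinct shifts. By Lemma 4 they have at most $\ell^b\,b!\le D$ solutions. This proves the claim.

Now classify the registers $y$ by the length $i$ of their shortest separating prefix, putting $i=d$ if there is none. Choose the coordinates in order. There are at most $p^b$ choices for $y_i$, and at most $D$ for each other coordinate. So there are at most $dD^{d-1}p^b$ registers. Summing over the $3\ell$ layers and adding the isolated state gives at most

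$$3\ell dD^{d-1}p^b+1\le p^{2b}\le n^{2/d}$$

states. □

**Theorem 2.** *For every fixed $\epsilon$, it is PSPACE-complete to distinguish $h\le n^\epsilon$ from $h\ge n^{1-\epsilon}$ for pairs of $n\times n$ matrices with entries in $\{0,2\}$ and joint spectral radius $2$. Consequently, no polynomial-time algorithm approximates $h$ with relative quality $n^{-1+\epsilon}$, unless P = PSPACE.*

*Proof.* Membership follows from Theorem 1(b). For hardness, take $d\ge2/\epsilon$ and the block system of Lemma 3. For an input in the language, use (4.4).

For any other input, all finite chains are peaked. There is then no infinite chain: the largest level that occurs infinitely often in one would be the repeated maximum of a finite subchain. So every infinite word is broken, and Lemmas 2 and 5 give $h\le n^\epsilon$.

The last statement follows by applying the first with $\epsilon/3$. □

The same construction gives an unconditional result.

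**Corollary 1.** *For every $\epsilon$ there is $c>0$ such that, for infinitely many $n$, some pair of $n\times n$ matrices has $\rho=2$ and $h\ge n^{1-\epsilon}$, while each of its nonempty products of length less than $2^{n^c}$ has at most $n^\epsilon$ nonzero eigenvalues.*

*Proof.* Take $d\ge2/\epsilon$ and a block system with only an $s$-bit counter, padded to length $\ell=s+1$. It has the steps of Lemma 3 and one restart, from $2^s-1$ to $0$. Then (4.4) holds, and $n$ is polynomial in $s$. Every chain with fewer than $2^s$ blocks is peaked.

Let $w$ have length $k<2^s$. Any sequence of blocks obtained from $www\dots$ by deleting initial letters repeats after $k$ blocks. The counter cannot return to its value after $k$ blocks of a chain. So there is a break at least once in every $k$ blocks, and the word is broken.

The number of nonzero eigenvalues of $A_w$ is the rank of $A_w^n$, which is the number of periodic points of $f_w$. These points form a set that survives $www\dots$, and Lemma 5 applies. □

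## 5. Hardness for invertible matrices

The matrices above are singular. With invertible matrices no path can be destroyed. We arrange instead that almost every path often visits states of small weight.

Let $\phi$ be a 3-CNF formula, and let its *size* $N\ge2$ be the number of variables plus the number of clauses. A *gate* of length $L$ is a sequence of $L$ pairs of permutations of $\{1,\dots,5\}$. A word $z\in\{0,1\}^L$ selects one permutation from each pair, and the *output* of the gate is their composition.

**Lemma 6.** *From $\phi$ one can construct in polynomial time a list $\mathcal G$ of gates of a common length $L$, with $|\mathcal G|$ a power of $2$, such that:*

*(a) if $\phi$ is satisfiable, there is a periodic infinite word on each of whose factors of length $L$ every gate outputs the identity;*

*(b) otherwise, on every $z\in\{0,1\}^L$, at least $1/8$ of the gates output a permutation that moves $1$.*

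*Proof.* Let $\phi$ have $\ell$ variables. Let $\psi(x)$ say that some cyclic rotation of $x$ satisfies $\phi$. It has a formula of fan-in two and depth $O(\log N)$. Barrington's theorem [2] turns such a formula into a polynomial-length sequence of instructions, each selecting a permutation of five points according to one variable. We may require their product to be the identity if $\psi(x)$ holds and a 5-cycle otherwise.

Insert trivial instructions so that the variables are read in cyclic order. This gives a gate $\Gamma$ of polynomial length $L>\ell$. It evaluates $\psi(z_1,\dots,z_\ell)$ whenever $z$ has period $\ell$.

We test periodicity by parities, as in [1]. Take a field of characteristic $2$ and size $q$, with $2L\le q<4L$. For each element $a$ and each $\mathbb F_2$-linear functional $\lambda$ on this field, the bit

$$\lambda\Big(\sum_{i=1}^{L-\ell}(z_i+z_{i+\ell})\,a^{i-1}\Big)$$

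is a linear function of $z$. Hence there is a gate that outputs the transposition $(1\,2)$ if this bit is $1$, and the identity otherwise. If $z$ has period $\ell$, all these bits vanish. If not, the sum is nonzero for at least half of the $a$, so at least a quarter of the bits equal $1$.

Let $\mathcal G$ consist of these $q^2$ gates and $q^2$ copies of $\Gamma$. Then (b) holds. For (a), repeat a satisfying assignment periodically. □

The next lemma is a form of the leftover hash lemma [7].

**Lemma 7.** *Let $|\Omega|$ be a power of $2$, let $t$ and $1/\beta$ be positive integers, and put $E=16|\Omega|/\beta^2$. There are explicit maps $H_1,\dots,H_K:\{0,1\}^t\to\Omega$, with $K\le(2tE)^2$, that have the following property. For any sets $B_1,\dots,B_K\subseteq\Omega$ of density at least $\beta$, fewer than $E$ strings $s$ satisfy*

$$|\{k:\ H_k(s)\in B_k\}|<\beta K/2 .$$

*Proof.* Take a field of characteristic $2$ and size $q$, with $tE\le q<2tE$. Identify $\Omega$ with a vector space over $\mathbb F_2$, and let $\pi$ be a linear map from the field onto $\Omega$. Regard $s$ as a polynomial of degree less than $t$. For each pair $k=(a,a')$ of field elements, put $H_k(s)=\pi(a's(a))$. Two distinct strings collide for at most a fraction $1/E+1/|\Omega|$ of the indices.

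Let $X$ be any set of $E$ strings. Let $P_k$ be the distribution of $H_k(s)$ for uniform $s\in X$, and let $U$ be the uniform distribution on $\Omega$. The average over $k$ of $\|P_k-U\|_2^2=\|P_k\|_2^2-1/|\Omega|$ is at most $2/E$. By the Cauchy–Schwarz inequality, the average of $P_k(B_k)$ is at least

$$\beta-\sqrt{2|\Omega|/E}>\beta/2 .$$

So some string in $X$ violates the inequality in the statement. □

**Theorem 3.** *For every $\epsilon$ there are constants $C,c$ with the following property. Given a 3-CNF formula $\phi$ of size $N$ and an integer $t\ge1$, one can construct, in time polynomial in $N$ and $2^t$, a pair of monomial matrices with nonzero entries in $\{2,2^{-C}\}$. It has $\rho=2$ and dimension $2^t\le n\le2^t(Nt)^c$, and:*

*(a) if $\phi$ is satisfiable, then $h\ge(1-\epsilon)n$, and $\rho_j=2^j$ for all $j\le(1-\epsilon)n$;*

*(b) otherwise $h\le(Nt)^c$, and $\rho_j<1$ for all $j>(Nt)^c$.*

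*Proof.* Let $g=\lceil4/\epsilon\rceil$. We use $g$ *good tracks* and four *bad tracks*. A *rest* consists of $L$ steps in which no track changes. A *round* of type $\omega\in\Omega=\mathcal G^g$ is the sequence

$$\text{rest},\ \omega_1,\ \text{rest},\ \omega_2,\ \dots,\ \omega_g,\ \text{rest},$$

and reads $(2g+1)L$ letters. The gate $\omega_i$ acts on the $i$th good track, in the role of the point $1$, and on the four bad tracks. It fixes the other tracks.

Apply Lemma 7 with $\beta=8^{-g}$. For each $s\in\{0,1\}^t$, join the rounds of types $H_1(s),\dots,H_K(s)$ into a *ring* with $W=(2g+1)LK$ layers. A state consists of a ring, a layer and a track. Each letter advances the layer cyclically and permutes the tracks as prescribed. Thus both letters act as permutations. With the isolated state,

$$n=(g+4)W2^t+1 .$$

A state is *slow* if it is on a bad track and its next step belongs to a rest. Slow states have weight $2^{-C}$, where $C=3(4g+2)/\beta$. All other states have weight $2$.

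(a) Extend the word of Lemma 6(a) periodically in both directions. Consider a path that is on a good track when it is in layer $0$. It is on that track during every rest, so it is never slow. There are $gW2^t$ such paths, one for each good track, phase and ring. Together with the isolated state they make up at least $(1-\epsilon)n$ paths. Lemma 2(b) gives (a).

(b) Say that a word of length $(2g+1)L$ *trips* a round if each of its $g$ gates moves the point $1$. By Lemma 6(b), every word trips at least a fraction $\beta$ of the types. In a tripped round, every path has at least $L$ slow steps. Indeed, a path that enters on a bad track is slow in the first rest. A path that enters on the $i$th good track is slow in the rest after $\omega_i$.

Fix a word $w$ of length $2W$ and a starting layer. All paths from this layer reach layer $0$ at the same time, which is less than $W$. They then make a full lap, reading the same factor of $w$. Let $B_k$ be the set of types tripped by the part of this factor that is read in round $k$. By Lemma 7, in all but fewer than $E$ rings, at least $\beta K/2$ rounds are tripped. In those rings each path has at least $\beta KL/2=3W/C$ slow steps, and so its weight is at most $2^{2W-3W}$.

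Put $R=(g+4)WE$. Summing over the starting layers and tracks, and counting the isolated state, we obtain

$$s_1(A_w)\le2^{2W},\qquad s_i(A_w)\le2^{-W}\quad\text{for }i>R. \tag{5.1}$$

By (2.1), $h\le R$. For $j>3R$ we have $\log\|\wedge^jA_w\|\le2WR-(j-R)W<0$, so $\rho_j<1$. Finally, $R$ is bounded by a polynomial in $N$ and $t$. □

**Corollary 2.** *For every fixed $\epsilon$, it is NP-hard to distinguish $h\le n^\epsilon$ from $h\ge(1-\epsilon)n$ for invertible pairs with $\rho=2$ whose condition numbers are bounded in terms of $\epsilon$.*

*Under the exponential time hypothesis, there are absolute constants $c'$ and $\kappa$ such that no polynomial-time algorithm achieves relative quality $(\log n)^{c'}/n$ on pairs with $\rho=2$ and condition numbers at most $\kappa$.*

*Proof.* For the first statement, choose $t$ to be a large constant multiple of $\lceil\log N\rceil$, so that $(Nt)^c\le2^{\epsilon t}\le n^\epsilon$.

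For the second, take $\epsilon=1/4$ and $t=\lceil\sqrt N\rceil$. The two cases become $h\le(\log n)^{3c}$ and $h\ge3n/4$. For large $n$, quality $(\log n)^{3c+1}/n$ separates them. This would decide satisfiability in time $2^{O(\sqrt N)}$, whereas the hypothesis excludes time $2^{o(N)}$ [8]. □

## 6. Approximation with a backward error

The running time of [4] can be recovered if small time-varying errors in the matrices are allowed. For $0<\delta<1$ and a set $\mathcal A$ of $m$ matrices, put

$$\mathcal A_\delta=\{A(I+F):\ A\in\mathcal A,\ \|F\|\le\delta\},\qquad\xi_k=\frac1k\max_{M\in\mathcal A^k}v(M).$$

The next proof follows Millionshchikov's idea [12] of using a small perturbation to turn a subspace toward the most expanded directions.

**Theorem 4.** *For every $k\ge1$,*

$$h(\mathcal A)\le\xi_k\le h(\mathcal A_\delta)+\frac nk\log\frac1\delta . \tag{6.1}$$

*Proof.* The first inequality is (2.1). For the second, assume $\xi_k>0$, and choose $M\in\mathcal A^k$ and $j$ with $\log\|\wedge^jM\|=k\xi_k$. Let the columns of $X$ be the first $j$ right singular vectors of $M$.

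Given an $n\times j$ matrix $Z$ with orthonormal columns, write $X^TZ=UP$ with $U$ orthogonal and $P\succeq0$. Put $F=\delta XUZ^T$. Then $\|F\|=\delta$ and

$$|\det X^T(I+F)Z|=\det(P+\delta I)\ge\delta^j .$$

Hence $M(I+F)\in\mathcal A_\delta^k$ multiplies volumes in the range of $Z$ by at least $2^{k\xi_k}\delta^j$. Repeating this with each successive image subspace gives $\log\rho_j(\mathcal A_\delta)\ge\xi_k-\frac jk\log\frac1\delta$. □

For $n\ge2$, take $\delta=1/n$ and $k=\lceil(\log n)/\epsilon\rceil$. The last term in (6.1) is then at most $\epsilon n$, and evaluating $\xi_k$ involves at most $m\,n^{(\log m)/\epsilon}$ products.

The backward error cannot be reduced to $2^{-n^\epsilon}$ unless P = NP. To see this, consider case (b) of Theorem 3 with $\delta\le2^{-5W}$. A product of $2W$ matrices from $\mathcal A_\delta$ differs from some $A_w$ by at most

$$2^{2W}\big((1+\delta)^{2W}-1\big)\le2^{4W}\delta\le\tfrac12 .$$

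By (5.1), it has at most $R$ singular values above $1$, each at most $4^{2W}$. Hence $h(\mathcal A_\delta)\le2R$. Choosing $t=O(\log N)$ with $5R\le n^\epsilon$, we see that any $\xi$ with $h(\mathcal A)\le\xi\le h(\mathcal A_\delta)+\epsilon n$ and $\delta=2^{-n^\epsilon}$ still separates the two cases for large $n$.

## 7. Discussion

The hard pairs above all have joint spectral radius exactly $2$. What is hard to determine is how many directions one switching signal can expand at once. In particular, Theorem 3 shows that the least $j$ for which $j$-dimensional volumes contract is NP-hard to approximate within a factor $n^{1-\epsilon}$.

The results also limit what can be expected from the structure of Kronecker powers. For the pairs of Theorem 2 and $n^\epsilon<i\le n^{1-\epsilon}$, the operator $B$ in (2.2), with $l=1$, is either nilpotent or has spectral radius at least $4^i$. It is PSPACE-hard to decide which, although $B$ is a restriction of $A_0^{\otimes2i}+A_1^{\otimes2i}$ to an explicit invariant subspace.

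Two questions remain open. For invertible pairs we have proved only NP-hardness, and we do not know whether the problem is PSPACE-hard. There is also a polylogarithmic gap between the quality achieved in Theorem 1(a) and the quality excluded by Corollary 2.

## References

[1] N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures Algorithms*, 3, pp. 289–304, 1992.

[2] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.*, 38, pp. 150–164, 1989.

[3] G. O. Berger and R. M. Jungers. Worst-case topological entropy and minimal data rate for state observation of switched linear systems. *Proc. HSCC*, 2020.

[4] V. D. Blondel and Yu. Nesterov. Fast and precise approximations of the joint spectral radius. Preprint, 2003 (our numbering refers to this version). Revised as: Computationally efficient approximations of the joint spectral radius, *SIAM J. Matrix Anal. Appl.*, 27, pp. 256–272, 2005.

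[5] A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 6, pp. 733–744, 1977.

[6] E. Breuillard. On the joint spectral radius. arXiv:2103.09089, 2021.

[7] R. Impagliazzo, L. Levin and M. Luby. Pseudo-random generation from one-way functions. *Proc. STOC*, pp. 12–24, 1989.

[8] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63, pp. 512–530, 2001.

[9] J. Kollár, L. Rónyai and T. Szabó. Norm-graphs and bipartite Turán numbers. *Combinatorica*, 16, pp. 399–406, 1996.

[10] D. Kozen. Lower bounds for natural proof systems. *Proc. FOCS*, pp. 254–266, 1977.

[11] R. J. Lipton. Efficient checking of computations. *Proc. STACS*, pp. 207–215, 1990.

[12] V. M. Millionshchikov. A proof of attainability of the central exponents of linear systems. *Sibirsk. Mat. Zh.*, 10, pp. 99–104, 1969.

[13] J. S. Muldowney. Compound matrices and ordinary differential equations. *Rocky Mountain J. Math.*, 20, pp. 857–872, 1990.

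[14] P. A. Parrilo and A. Jadbabaie. Approximation of the joint spectral radius using sum of squares. *Linear Algebra Appl.*, 428, pp. 2385–2402, 2008.

[15] J. N. Tsitsiklis and V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard – when not impossible – to compute and to approximate. *Math. Control Signals Systems*, 10, pp. 31–40, 1997.

[16] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, pp. 103–128, 2007.
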